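# On the Error Floor of Encoded Registers in Two Distributed Quantum Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum network node whose processor also generates entanglement must leave its data idle for a random time. Vardoyan, Skrzypczyk and Wehner compared two remedies: a second device, and better memories. We study a third, which is to encode the data in arbitrarily many physical qubits. We assume independent $T_1/T_2$ noise, ideal encoding and decoding, and no operations during the wait. For a wait known in advance, we determine the optimal fidelity exactly, for every register size. For a random wait known only to the decoder, the optimal infidelity is within a factor of four of the probability that the wait exceeds a critical time $t_c$. For exponential waits of rate $\mu$, we find it to leading order when the register size and $\mu t_c$ are both large. At fixed $T_1/T_2$ it is $c\,e^{-\mu t_c}$ for an explicit $c\in(1/2,1]$, and $c<1$ whenever pure dephasing is present. The codes that attain it use dephasing to teleport the data. For pure amplitude damping and large registers, we find the optimum for every waiting time density. Finally, for long memory lifetimes, the memory advantage that a single device needs in order to match two devices is linear in the ratio of the transfer rate to the entanglement generation rate when both designs encode. For bare qubits it is quadratic.

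## 1 Introduction

In a single-device (SD) quantum network node, one processor both computes and generates remote entanglement. Computation stops during generation, and the stored data decohere. A double-device (DD) node has a separate network device, so computation stops only for a short state transfer. Vardoyan, Skrzypczyk and Wehner [1] derived the waiting time distributions of both designs and converted them into fidelities. They then asked how much better the SD memories must be to make up for the missing device.

Their fidelities are those of bare qubits. This suggests a further question: *how far can spare qubits substitute for the second device?* Repeated error correction is unavailable, because the blocked processor cannot extract syndromes. The node can only encode before the wait and decode after it. All physical qubits wait for the same random time, which the encoder does not know. One code must therefore serve a continuum of noise levels, and the no-cloning principle makes short and long waits compete.

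We allow ideal encoders and decoders on any number of qubits, and make the following contributions.

- **Known waits.** For the composite damping and dephasing noise of [1], we give the optimal fidelity in closed form at every time and for every register size (Proposition 1).
- **Random waits.** We show that the infidelity has a floor that no code removes, and bound it for every waiting time density (Proposition 2). For exponential waits we determine it with a relative error that vanishes for large registers and fast links, uniformly in the memory parameters (Proposition 3). With pure dephasing, the floor lies strictly below the probability that the wait outlasts the error correction threshold.
- **Pure damping.** For large registers we solve the problem for every waiting time density (Proposition 4). For exponential waits, the optimal strategy changes abruptly when the mean wait equals $T_1$.
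- **The two architectures.** For every register size we compare the optimal SD and DD infidelities up to absolute constants. For long lifetimes, encoding reduces the memory advantage that SD needs from quadratic to linear in the ratio of the rates (Proposition 5).

Section 2 reviews earlier work and fixes notation, and Section 3 states the model. Section 4 turns the noise into a combinatorial object. Section 5 gives the general fidelity formulas, Section 6 evaluates them, and Section 7 gives numerical values. Section 8 lists what remains open. The longer proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Related Work

The closest results concern a single, known noise level. Castro-Landolt, Ahmed and Smith [2, Theorem 1] proved that the best entanglement fidelity for a $d$-dimensional system, over arbitrarily many uses of the $d$-dimensional erasure channel with transmission probability $p\in(0,1/2]$, is

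$$p+\frac{1-p}{d}. \tag{1}$$

They and Gamal et al. [3] obtained the corresponding value for one qubit under amplitude damping. The converses use a Kneser graph bound of Ahmed and Smith [4], and Alhejji et al. [5] found related bounds independently. Proposition 1 extends (1) to joint damping and dephasing. Its converse adapts this earlier argument, and its new part is the matching construction. To our knowledge, the optimal fidelity of one code over a random storage time has not been determined before.

Siddhu et al. [6, Lemma 1] showed that the damping-dephasing channel has positive coherent information before the time that we call $t_c$. Etxezarreta Martinez et al. [7] proposed the outage probability as the limiting error rate of fluctuating channels. Strong converses [8] constrain codes of positive rate, but they do not bound the fidelity when the overhead is unlimited.

Several of our ingredients come from elsewhere. Using one secret share per pair of receivers, routed by teleportation, is an idea from the work of Hayden and May on quantum information in spacetime [9]. The "first decisive coordinate" rule of Section 4 is a known way to build independent sets in graph powers [10]. Without dephasing, our codes correspond to the extremal intersecting families of Erdős, Frankl and Katona [11], and Proposition 4 is a quantum counterpart of their profile theorem. Appendix B uses the biased Fourier method familiar from intersecting families [12].

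### 2.2 Quantum background

**Noise.** Let $0<T_2\le 2T_1<\infty$, and put

$$a_t=e^{-2t/T_2},\qquad b_t=1-e^{-t/T_1},\qquad q_t=\frac{a_t}{a_t+b_t}.$$

Then $a_t+b_t\le1$. The composite channel $\mathcal C_t$ of [1] multiplies the excited population by $e^{-t/T_1}$ and the coherence by $e^{-t/T_2}$. It has Kraus operators

$$|0\rangle\langle0|+\sqrt{a_t}\,|1\rangle\langle1|,\qquad \sqrt{b_t}\,|0\rangle\langle1|,\qquad \sqrt{1-a_t-b_t}\,|1\rangle\langle1|. \tag{2}$$

Pure amplitude damping is the case $T_2=2T_1$. The *critical time* $t_c$ is the unique solution of

$$e^{-2t_c/T_2}+e^{-t_c/T_1}=1.$$

The function $q_t$ is decreasing, and $q_{t_c}=1/2$.

**Fidelity.** A register of $k\ge1$ qubits has dimension $d=2^k$. Let $\Phi$ be the projector onto a maximally entangled state of the register and a reference $R$. The entanglement fidelity of a channel $\mathcal N$ is $F_e(\mathcal N)=\mathrm{Tr}[\Phi\,(\mathrm{id}\otimes\mathcal N)(\Phi)]$. The average gate fidelity used in [1] equals $(dF_e+1)/(d+1)$.

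For two distinct $d$-dimensional outputs $O$ and $O'$, the identity $\Phi_{RO}\Phi_{RO'}\Phi_{RO}=\Phi_{RO}/d^2$ gives the standard cloning bounds

$$\|\Phi_{RO}\Phi_{RO'}\|=1/d,\qquad \|\Phi_{RO}+\Phi_{RO'}\|=1+1/d. \tag{3}$$

**Secret sharing.** We use the following consequence of [13, Theorem 8]. Given any family of nonempty, pairwise intersecting subsets of a finite set of shares, a $d$-dimensional system can be encoded into finite-dimensional shares so that every member of the family recovers it exactly.

## 3 Modeling Encoded Storage

A *code* is a channel $\mathcal E$ from the register to $n$ physical qubits, where $n$ is arbitrary. Its *profile* is

$$F(t)=\max_{\mathcal D}F_e(\mathcal D\circ\mathcal C_t^{\otimes n}\circ\mathcal E).$$

The decoding channel $\mathcal D$ may depend on $t$, since the node has a clock. There is no postselection. For a waiting time $W$, the *error floor* is

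$$\varepsilon_k(W)=\inf_{n,\mathcal E}\ \mathbb E[1-F(W)].$$

Throughout, the law of a random wait consists of a possible atom at $0$ and a density $w$ on $(0,\infty)$. For the stable SD and DD queues with instantaneous computation, [1] obtains

$$w^{(1)}(t)=\lambda_e\big(e^{-\mu_et}+e^{-\mu_m^{(1)}t}\big),\qquad w^{(2)}(t)=\lambda_e e^{-\mu_m^{(2)}t}, \tag{4}$$

respectively. Here $\lambda_e$ is the entanglement request rate, $\mu_e$ the generation rate, and $\mu_m^{(i)}$ the state transfer rate. As in [1], noise is counted only during the wait. To charge a whole blocking period instead, one takes $W$ to be exponential.

Two more quantities describe the competition between short and long waits. For $s\ge t_c$, the *mirror time* $\sigma(s)\le t_c$ is defined by $a_{\sigma(s)}=b_s$. The *asymmetry* is

$$r=\frac{2T_1}{T_2}\big(e^{t_c/T_1}-1\big),$$

which depends only on $T_1/T_2$.

**Lemma 1.** *The map $\sigma$ is a decreasing convex bijection from $[t_c,\infty)$ to $(0,t_c]$, with $\sigma'(t_c)=-1/r$. We have $r\ge\max\{1,2t_c/T_2\}$, and $r=1$ exactly when $T_2=2T_1$. Moreover, $a_s\le b_{\sigma(s)}$ for all $s\ge t_c$.*

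The proof is in Appendix A.1.

## 4 Noise Patterns

We replace $\mathcal C_t$ by a *flagged model*. Here the encoder outputs $n$ sites of arbitrary finite dimensions. At time $t$, each site is independently

- *intact*, with probability $a_t$;
- *lost*, with probability $b_t$;
- *measured* in the computational basis, with the remaining probability.

The decoder receives the intact sites, the measurement outcomes, and the *pattern* $\omega=(I,L,M)$ of intact, lost and measured sites. Let $f(\omega)$ be its best fidelity given $\omega$. The profile $F(t)$ is then the expectation of $f(\omega)$ at time $t$.

**Lemma 2.** *For every code in either model, with profile $F$, there are codes in the other model whose profiles satisfy $\liminf_{\ell\to\infty}F_\ell(t)\ge F(t)$ for all $t$.*

By Fatou's lemma, both models have the same optimal fidelities for every waiting time. From now on we work in the flagged model.

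Two patterns $\omega$ and $\omega'$ *conflict* if $I\subseteq L'$ and $I'\subseteq L$. In particular, a pattern conflicts with itself when it has no intact site. Conflicts are the only obstacle to perfect recovery.

**Lemma 3.**

*(a) If $\omega$ and $\omega'$ conflict, every code has $f(\omega)+f(\omega')\le1+1/d$.*

*(b) If no two patterns in a set $\mathcal A$ conflict, whether equal or distinct, then some code has $f=1$ on $\mathcal A$.*

Lemmas 2 and 3 are proved in Appendices A.2 and A.3.

Call a pattern *leading* if it has an unmeasured site and its first unmeasured site is intact. Two leading patterns never conflict. Indeed, take the first site that is unmeasured in at least one of them. It is intact in that pattern. A conflict would make it lost in the other pattern, where it would also be the first unmeasured site. At time $t$, a pattern is leading with probability

$$q_t\big(1-(1-a_t-b_t)^n\big)\longrightarrow q_t\qquad(n\to\infty). \tag{5}$$

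The leading patterns have a simple code. Join consecutive sites by maximally entangled pairs, place the data in the first site, and rotate each site so that its computational basis is a Bell basis. Whenever the environment measures the site holding the data, it teleports the data to the next site. Only the ratio of $a_t$ to $b_t$ then matters.

For random waits we combine this rule with a threshold. Fix $u\ge t_c$ and define

$$\mathcal A_u=\big\{\omega:\ |L|\le b_un,\ \text{ and either } |I|>b_un \text{ or } \omega\text{ is leading}\big\}.$$

If two members conflicted, each would have at most $b_un$ intact sites. Both would then be leading, which is impossible. Lemma 3(b) therefore gives a code for $\mathcal A_u$, which we call a *window code*.

We have $b_t<b_u$ for $t<u$, and $a_t>b_u$ for $t<\sigma(u)$. By (5) and the law of large numbers, window codes satisfy

$$\liminf_{n\to\infty}F(t)\ \ge\ \begin{cases}1,& t<\sigma(u),\\ q_t,&\sigma(u)\le t<u.\end{cases} \tag{6}$$

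## 5 Formulas for Optimal Fidelities

We begin with the encoded counterpart of the bare-qubit formula in [1].

**Proposition 1.** *Fix $k\ge1$ and a time $t$ known to the encoder. The supremum of $F(t)$ over all codes is $1$ if $t<t_c$. If $t\ge t_c$, it is*

$$q_t+\frac{1-q_t}{2^k},\qquad\text{where}\quad q_t=\frac{e^{-2t/T_2}}{e^{-2t/T_2}+1-e^{-t/T_1}}.$$

Unlike the formula in [1], this one cannot be averaged over $W$, because the best code depends on $t$. For a random wait, reflect the density of short waits onto $(t_c,\infty)$ by setting $\tilde w(s)=w(\sigma(s))\,|\sigma'(s)|$. Write $x_+=\max\{x,0\}$, and define

$$P=\Pr(W>t_c),\qquad \Lambda=P-\int_{t_c}^\infty q_s\big(w(s)-\tilde w(s)\big)_+\,ds,$$

$$U=P-\sup_{u\ge t_c}\int_{t_c}^u\Big[q_sw(s)-(1-q_{\sigma(s)})\,\tilde w(s)\Big]ds.$$

The quantity $P$ is the outage probability at zero rate. Since $q_s\le1/2$ for $s\ge t_c$, we have $\Lambda\ge P/2$.

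**Proposition 2.** *For every $k\ge1$ and every waiting time as in Section 3,*

$$\max\Big\{\tfrac12(1-2^{-k})P,\ \ \Lambda-2^{-k}P\Big\}\ \le\ \varepsilon_k(W)\ \le\ U\ \le\ P.$$

*If $T_2<2T_1$ and $w$ is continuous and positive at $t_c$, then $U<P$.*

### 5.1 Derivation

The converses need a lemma about erasures. Its first part is the bound of [2, 4], stated for an arbitrary state. Its second part relates two erasure rates, and is used for Proposition 4.

**Lemma 4.** *Take any state on $RA_1\cdots A_n$ with $\dim R=d$. Keep each $A_i$ independently with probability $p$. Let $g(p)$ be the expected largest overlap with $\Phi$ obtainable by a channel on the kept systems. For $0<p\le p'\le1/2$,*

$$\text{(a)}\quad g(p)\le p+\frac{1-p}{d},\qquad\qquad \text{(b)}\quad g(p)\le\frac{p}{p'}\big(1-g(1-p')\big)+\frac3d.$$

The proof is in Appendix B.

*Proof of Proposition 1.* For $t<t_c$, use (6) with $u=t_c$.

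Let $t\ge t_c$. Condition on the measured set and its outcomes. The remaining sites are intact independently with probability $q_t\le1/2$, and are otherwise lost. Lemma 4(a) gives the upper bound.

For the lower bound, apply Lemma 3(b) to the leading patterns, and let the decoder declare an erasure on all other patterns. By (5), this converges to the $d$-dimensional erasure channel with transmission probability $q_t$. Take a finite erasure code whose fidelity is close to (1), and use this construction for each of its channel uses. ∎

*Proof of Proposition 2.* By (6) and Fatou's lemma,

$$\varepsilon_k(W)\le\int_{\sigma(u)}^u(1-q_t)w(t)\,dt+\Pr(W>u).$$

Substituting $t=\sigma(s)$ on $[\sigma(u),t_c]$ and optimizing over $u$ gives $\varepsilon_k\le U$. The choice $u=t_c$ gives $U\le P$. At $s=t_c$, the integrand defining $U$ equals $\frac12w(t_c)(1-1/r)$, which proves the last claim.

For the lower bounds, every code satisfies

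$$\mathbb E[1-F(W)]\ge\int_{t_c}^\infty\Big[(1-F(s))\,w(s)+\big(1-F(\sigma(s))\big)\,\tilde w(s)\Big]ds. \tag{7}$$

Proposition 1 gives $1-F(s)\ge\frac12(1-1/d)$ for $s\ge t_c$, and hence the first lower bound.

For the second, fix $s\ge t_c$ and put $t=\sigma(s)$. Couple the patterns at the two times independently across sites, as follows.

| At time $t$ | At time $s$ | Probability |
|---|---|---|
| intact | lost | $a_t=b_s$ |
| lost | intact | $a_s$ |
| lost | measured | $b_t-a_s$ |
| measured | measured | $1-a_t-b_t$ |

The entries are nonnegative by Lemma 1, and the marginals are correct. The two patterns always conflict, so Lemma 3(a) gives $F(s)+F(\sigma(s))\le1+1/d$.

Put $\gamma_s=(F(s)-1/d)_+$, which is at most $q_s$ by Proposition 1. Then $1-F(\sigma(s))\ge\gamma_s$ and $1-F(s)\ge1-1/d-\gamma_s$. The right side of (7) is therefore at least

$$(1-1/d)P-\int_{t_c}^\infty\gamma_s\,(w-\tilde w)\,ds\ \ge\ \Lambda-P/d.\qquad∎$$

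## 6 Analytical Evaluation

The bounds of Proposition 2 meet for exponential waits whenever the register is large and the floor is small.

**Proposition 3.** *Let $W$ be exponential with rate $\mu$, and let $\nu=\mu t_c\ge3$. For all $k\ge1$ and all $T_2\le2T_1$,*

$$-2^{-k}\ \le\ e^{\nu}\big(\varepsilon_k(W)-\Lambda\big)\ \le\ \frac{(1+\ln\nu)^2}{2\nu}.$$

*If $T_1/T_2$ is fixed and $k,\nu\to\infty$ in any manner, then*

$$\varepsilon_k(W)\sim c(r)\,e^{-\mu t_c},\qquad c(r)=\frac{1+r}{2r}\;r^{1/(1+r)}.$$

The proof is in Appendix C.

The constant $c(r)$ decreases from $1$ at $r=1$ towards $1/2$. A code that works until $t_c$ and then fails has constant $1$. By Proposition 1, an encoder that is told the wait in advance has constant $1/2$. Thus, as dephasing comes to dominate damping, ignorance of the waiting time ceases to matter at leading order. The reason is that a window code can extend partial protection by a short time $\delta$ past $t_c$ while giving up full protection for only about $\delta/r$ before $t_c$.

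For pure damping, no assumption on the shape of the density or the speed of the link is needed.

**Proposition 4.** *Let $T_2=2T_1$. For every $k\ge1$ and every waiting time as in Section 3,*

$$U-3\cdot2^{-k}P\le\varepsilon_k(W)\le U.$$

*In particular, for an exponential wait of rate $\mu$,*

$$\lim_{k\to\infty}\varepsilon_k(W)=\begin{cases}1/(1+\mu T_1),&\mu T_1\le1,\\ 2^{-\mu T_1},&\mu T_1\ge1.\end{cases}$$

The proof is in Appendix D.

When the mean wait is shorter than $T_1$, a sharp threshold at $t_c$ is optimal for large registers. When it is longer, it is optimal to store the whole register in the position of one excitation, which survives with probability $e^{-t/T_1}$.

We now return to the architectures. Let $\varepsilon_k^{(1)}$ and $\varepsilon_k^{(2)}$ be the SD and DD floors for the densities (4), each with its own memory parameters.

**Proposition 5.** *Assume $\mu_e\le\mu_m^{(1)}$, and put*

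$$\Delta=\mu_et_c^{(1)}-\mu_m^{(2)}t_c^{(2)}-\ln\big(\mu_m^{(2)}/\mu_e\big).$$

*For every $k\ge1$,*

$$\tfrac14e^{-\Delta}\le\varepsilon_k^{(1)}/\varepsilon_k^{(2)}\le8e^{-\Delta}. \tag{8}$$

*Suppose further that both SD lifetimes are $\kappa$ times the DD lifetimes. Let the DD lifetimes grow, with their ratio and all rates fixed. Then the break-even value of $\kappa$ tends to*

$$\frac{\mu_m^{(2)}}{\mu_e}\ \text{ with optimal codes},\qquad \Big(\frac{\mu_m^{(2)}}{\mu_e}\Big)^2+\Big(\frac{\mu_m^{(2)}}{\mu_m^{(1)}}\Big)^2\ \text{ for a bare qubit}.$$

*Proof.* Integrating (4) gives $e^{-\Delta}\le P^{(1)}/P^{(2)}\le2e^{-\Delta}$. Proposition 2 gives $P^{(i)}/4\le\varepsilon_k^{(i)}\le P^{(i)}$, and (8) follows. Thus SD is better if $\Delta>\ln8$, and DD is better if $\Delta<-\ln4$. Since $t_c^{(1)}=\kappa t_c^{(2)}$ and $t_c^{(2)}\to\infty$, this yields the first limit.

A bare qubit has infidelity $(3-e^{-t/T_1}-2e^{-t/T_2})/4$ [1]. Each term $\lambda_ee^{-\mu t}$ in (4) therefore contributes

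$$\frac{\lambda_e}{4\mu}\Big(\frac1{1+\mu T_1}+\frac2{1+\mu T_2}\Big)\sim\frac{\lambda_e}{4\mu^2}\Big(\frac1{T_1}+\frac2{T_2}\Big). \tag{9}$$

Equating the SD and DD totals gives the second limit. ∎

## 7 Numerical Observations

The following rounded values come from the formulas above. The last two ratios are those used in [1].

| $T_1/T_2$ | $t_c/T_2$ | $r$ | $c(r)$ |
|---|---|---|---|
| 0.5 | 0.35 | 1 | 1 |
| 1 | 0.48 | 1.24 | 0.99 |
| 2.86 | 0.74 | 1.69 | 0.97 |
| 1000 | 2.92 | 5.85 | 0.76 |

**Effect of the relaxation time.** It was observed in [1] that raising $T_1$ does little for SD when $T_2$ is short. Indeed, (9) has a positive limit as $T_1\to\infty$. With encoding, $t_c$ grows without bound as $T_1\to\infty$ at fixed $T_2$, so the floor tends to zero. The growth is only logarithmic.

**Break-even memory quality.** Take the long-distance parameters of [1]: $\mu_e=10$ Hz, $\mu_m^{(1)}=1667$ Hz, $\mu_m^{(2)}=700$ Hz, $T_1^{(2)}=2$ s and $T_2^{(2)}=2$ ms. For a bare qubit, (9) puts the break-even factor at about $8350$. With optimal codes on both sides, $\Delta\approx0.0584\kappa-8.34$. The break-even factor then lies between $118$ and $180$ for every $k$.

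## 8 Conclusion

Spare qubits cannot remove the cost of a blocked processor. With finite $T_1$ and exponential waits, every code has infidelity at least $e^{-\mu t_c}/4$. Encoding does, however, greatly reduce the memory advantage that a single device needs. The lower bounds also hold for noisy encoders and decoders. The constructions use ideal operations and very many qubits, so they are benchmarks rather than practical proposals.

Two cases of the random-wait problem remain open. For fixed small $k$, we determine the floor only up to a constant factor. For slow links with $T_2<2T_1$, our bounds $\Lambda$ and $U$ need not meet. Our results also do not cover depolarizing noise, thermal excitation, or control applied during the wait.

## Appendix A: Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Put $\beta=T_2/(2T_1)\le1$. From $\sigma(s)=-\frac{T_2}2\ln b_s$ we get

$$\sigma'(s)=-\frac{\beta}{e^{s/T_1}-1}.$$

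This gives the claims about $\sigma$. The inequality $e^x-1\ge x$ gives $r\ge2t_c/T_2$.

Let $y=a_{t_c}=b_{t_c}$. Then $y^\beta=1-y$, so $y\le1/2$, with equality exactly when $\beta=1$. Hence

$$r=\frac{y}{\beta(1-y)}=\frac{\varphi(y)}{\varphi(1-y)},\qquad\text{where}\quad\varphi(x)=\frac{\ln(1/x)}{1-x}.$$

Since $\varphi$ is strictly decreasing on $(0,1)$, we have $r\ge1$, with equality exactly when $\beta=1$.

Finally, put $z=b_s\in[y,1)$. The inequality $a_s\le b_{\sigma(s)}$ says that

$$G(z):=(1-z)^{1/\beta}+z^\beta\le1.$$

We have $G(y)=G(1)=1$. Also, $G'(z)\le0$ exactly when $(1-z)^{1/\beta-1}z^{1-\beta}\ge\beta^2$. The left side is log-concave, so this holds on an interval. That interval contains $y$, because $G'(y)=1/r-r\le0$. Thus $G$ is first nonincreasing and then nondecreasing on $[y,1]$, and so $G\le1$ there. ∎

### A.2 Proof of Lemma 2

It suffices to simulate one use of either channel by many uses of the other, with an encoder independent of $t$ and an error that vanishes at each $t$. The simulation is then applied to each of the finitely many sites or qubits of the given code.

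*Qubits simulate a site.* For a site of dimension $N$, take $N$ blocks of $\ell$ qubits. Encode $|j\rangle$ as $|D_j\rangle$, the uniform superposition of the $\ell$ states with one excitation in block $j$ and none elsewhere. Let $E_j$ project onto the span of those $\ell$ states, and let $|\mathbf 0\rangle$ be the all-zero state. By (2), the noise maps $|D_i\rangle\langle D_j|$ to

$$a_t|D_i\rangle\langle D_j|+\delta_{ij}\Big(b_t|\mathbf 0\rangle\langle\mathbf 0|+(1-a_t-b_t)\frac{E_j}{\ell}\Big).$$

Measure with the projectors $\sum_j|D_j\rangle\langle D_j|$, $\ |\mathbf 0\rangle\langle\mathbf 0|$, and $E_j-|D_j\rangle\langle D_j|$ for each $j$. Report "intact", "lost" and "measured with outcome $j$", respectively. In the first case, undo the encoding. This reproduces the flagged channel, except that the last term is misreported with probability $1/\ell$.

*Sites simulate a qubit.* Take $\ell$ two-dimensional sites. Encode $|0\rangle$ as the all-zero state and $|1\rangle$ as the uniform one-excitation state. If a measured site shows $1$, output $|1\rangle$. Otherwise, coherently map the all-zero state and the uniform one-excitation state of the intact sites to $|0\rangle$ and $|1\rangle$. If there are no intact sites, this last step outputs $|0\rangle$.

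Given the pattern, the result is the channel (2) with $(a_t,b_t)$ replaced by $(|I|/\ell,|L|/\ell)$. Its average converges to $\mathcal C_t$ by the law of large numbers. ∎

### A.3 Proof of Lemma 3

(a) The sets $I$, $I'$ and $M\cup M'$ are pairwise disjoint. Measure every site in $M\cup M'$, and give each decoder the outcomes that it needs. Both decoders can then run on one copy of the encoded state, with outputs $O$ and $O'$. The claim follows from (3).

(b) Create one share for each unordered pair $\{\omega,\omega'\}$ from $\mathcal A$, allowing $\omega=\omega'$. Assign to $\omega$ all shares whose label contains $\omega$. These sets are nonempty and pairwise intersecting. By the secret sharing theorem, we can encode the register so that each of them recovers it. It remains to store each share so that both patterns in its label can retrieve it.

Since $\omega$ and $\omega'$ do not conflict, we may name them so that some site $i$ is intact in $\omega$ and not lost in $\omega'$. If $i$ is intact in both, store the share there.

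Otherwise $i$ is measured in $\omega'$. The pattern $\omega'$ has an intact site $j\ne i$, because it does not conflict with itself. Prepare a maximally entangled pair whose halves have the dimension of the share. Put one half in site $j$. Put the share and the other half in site $i$, after a unitary that maps their Bell basis to the computational basis.

Under $\omega$, undoing the unitary retrieves the share, whatever has happened to site $j$. Under $\omega'$, the measurement of site $i$ teleports the share to site $j$, and the decoder knows the required correction.

Different shares use different tensor factors of the sites, and each site's computational basis is the product basis. All shares assigned to a pattern can therefore be retrieved together. ∎

## Appendix B: Proof of Lemma 4

Adding one-dimensional systems does not change $g$. We may therefore make $\eta=(1-p)^n$ arbitrarily small.

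For each $S\subseteq\{1,\dots,n\}$, implement an optimal decoder by a unitary $V_S$ on $A_S$ and a private ancilla that contains its output $O_S$. Let $\psi$ be a purification of the state, together with all these ancillas. Put

$$\Pi_S=V_S^\dagger\Phi_{RO_S}V_S,\qquad v_S=\Pi_S\psi.$$

Then $\langle\psi,v_S\rangle=\|v_S\|^2$ is the optimal overlap for $S$. If $S$ is nonempty and disjoint from $S'$, the two unitaries act on different systems. In that case (3) gives

$$|\langle v_S,v_{S'}\rangle|\le\|v_S\|\,\|v_{S'}\|/d. \tag{10}$$

Let $S$ contain each index independently with probability $p$, so that $\Pr(S=\emptyset)=\eta$. Write $g=g(p)$. Expand in the orthonormal basis of biased characters:

$$v_S=\sum_J\hat v_J\prod_{i\in J}\chi_i(S),\qquad\chi_i(S)=\frac{1_{i\in S}-p}{\sqrt{p(1-p)}}.$$

Put $x_j=\sum_{|J|=j}\|\hat v_J\|^2$. Then $\sum_jx_j=g$, and

$$x_0=\|\mathbb Ev_S\|^2\ge|\langle\psi,\mathbb Ev_S\rangle|^2=g^2.$$

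(a) Place each index independently in $S$, in $S'$, or in neither, with probabilities $p$, $p$ and $1-2p$. Then $\mathbb E[\chi_i(S)\chi_i(S')]=-\lambda$, where $\lambda=p/(1-p)\le1$. By (10) and Cauchy–Schwarz,

$$x_0-\lambda(g-x_0)\le\sum_j(-\lambda)^jx_j=\mathbb E\langle v_S,v_{S'}\rangle\le g/d+\eta.$$

Rearranging gives

$$g^2\le x_0\le\Big(p+\frac{1-p}d\Big)g+\eta. \tag{11}$$

Letting $\eta\to0$ proves (a).

(b) Let $Z$ contain each index independently with probability $p'$. Obtain $S$ by keeping each element of $Z$ independently with probability $p/p'$, and put $\bar v_Z=\mathbb E[v_S\mid Z]$.

The conditional expectation of $\chi_i(S)$ is $\sqrt\theta$ times the $p'$-biased character of $Z$, where

$$\theta=\frac{p(1-p')}{p'(1-p)}\le1.$$

Using (11) and the identity $\theta+(1-\theta)p=p/p'$, we get

$$\mathbb E\|\bar v_Z\|^2=\sum_j\theta^jx_j\le\theta g+(1-\theta)x_0\le\Big(\frac p{p'}+\frac1d\Big)g+\eta.$$

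Let $S'$ be the complement of $Z$. It is disjoint from $S$, and $\mathbb E\|\psi-v_{S'}\|^2=1-g(1-p')=:\xi$. Now

$$g=\mathbb E\langle\psi-v_{S'},\bar v_Z\rangle+\mathbb E\langle v_{S'},v_S\rangle.$$

Apply Cauchy–Schwarz to the first term and (10) to the second, and let $\eta\to0$. For $g>0$ this gives

$$\sqrt g\le\sqrt{\xi\,(p/p'+1/d)}+1/d.$$

If $\sqrt g\le1/d$, claim (b) is immediate. Otherwise, subtract $1/d$ and square to get

$$g\le\xi\Big(\frac p{p'}+\frac1d\Big)+\frac{2\sqrt g}d\le\frac p{p'}\,\xi+\frac3d.\qquad∎$$

## Appendix C: Proof of Proposition 3

Here $P=e^{-\nu}$, so the lower bound is part of Proposition 2. For the upper bound we estimate $U-\Lambda$.

*The densities cross once.* With $z=b_s$ and $\beta=T_2/(2T_1)$,

$$\frac{w(s)}{\tilde w(s)}=\frac1\beta\,(1-z)^{\mu T_1-1}\,z^{1-\mu T_2/2}. \tag{12}$$

Since $b_{t_c}\le1/2$, we have $t_c\le T_1\ln2$, and so $\mu T_1>1$. The right side of (12) is decreasing in $z$ if $\mu T_2\ge2$, and log-concave otherwise. It equals $r\ge1$ at $s=t_c$ and tends to $0$ as $s\to\infty$. Hence there is a finite $u$ with $w\ge\tilde w$ on $[t_c,u]$ and $w\le\tilde w$ afterwards.

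Use this $u$ in the definition of $U$. Since $q_{\sigma(s)}\ge1/2$,

$$U-\Lambda\le\int_{t_c}^u(1-q_{\sigma(s)}-q_s)\,\tilde w\,ds\le\int_{t_c}^\infty\big(\tfrac12-q_s\big)\min\{w,\tilde w\}\,ds. \tag{13}$$

*The uniform estimate.* Write $s=t_c+v/\mu$. Lemma 1 gives $|\sigma'(s)|\le1/r$ and $\sigma(s)\ge t_c-v/(\mu r)$. Therefore

$$\min\{w,\tilde w\}\,ds\le e^{-\nu}h(v)\,dv,\qquad h(v)=\min\{e^{-v},\ e^{v/r}/r\}.$$

Since $b_s=a_{\sigma(s)}$ and $r\ge\max\{1,2t_c/T_2\}$,

$$\tfrac12-q_s=\tfrac12\tanh\frac{s-\sigma(s)}{T_2}\le\min\Big\{\frac12,\ \frac v{\mu T_2}\Big\}\le\min\Big\{\frac12,\ \frac{vr}{2\nu}\Big\}.$$

On $[0,\ln r]$ we have $h\le e^{1/e}/r\le2/r$. Beyond that point we use $h\le e^{-v}$. This gives

$$\int_0^\infty h\,dv\le\frac{1+2\ln r}r,\qquad\int_0^\infty vh\,dv\le\frac{1+\ln r+\ln^2r}r.$$

Both are at most $(1+\ln r)^2/r$. By (13),

$$e^\nu(U-\Lambda)\le\frac{(1+\ln r)^2}{2\max\{r,\nu\}}\le\frac{(1+\ln\nu)^2}{2\nu}.$$

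The last step is immediate for $r\le\nu$. For $r>\nu$, it holds because $(1+\ln x)^2/x$ decreases for $x\ge e$.

*The constant.* After rescaling time, we may fix $T_1$ and $T_2$ and let $\mu\to\infty$. For fixed $v$, we have $q_s\to1/2$ and $e^\nu\tilde w(s)/\mu\to e^{v/r}/r$. Dominated convergence, with dominating function $e^{-v}$, gives

$$e^\nu\Lambda\longrightarrow1-\frac12\int_0^\infty\Big(e^{-v}-\frac{e^{v/r}}r\Big)_+dv.$$

The integrand is positive exactly for $v<v_*=\frac r{1+r}\ln r$. The limit is therefore

$$\tfrac12\big(e^{-v_*}+e^{v_*/r}\big)=c(r).$$

Together with the two-sided estimate, this proves the asymptotic formula. The last expression also equals $\min_{v\ge0}\frac12(e^{-v}+e^{v/r})$, which shows that $c$ decreases from $1$ to $1/2$. ∎

## Appendix D: Proof of Proposition 4

When $T_2=2T_1$, no site is measured. Thus $F(t)=g(q_t)$ in the notation of Lemma 4, and $q_{\sigma(s)}=1-q_s$. In particular,

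$$U=P-\sup_{u\ge t_c}\int_{t_c}^uq_s\,(w-\tilde w)\,ds.$$

Given a code, define for $s\ge t_c$

$$H(s)=\sup_{s'\ge s}\frac{(F(s')-3/d)_+}{q_{s'}}.$$

This function is nonincreasing, and by Lemma 4(a) it takes values in $[0,1]$. By definition, $F(s)\le q_sH(s)+3/d$. Lemma 4(b), with $p=q_{s'}$ and $p'=q_s$, gives $1-F(\sigma(s))\ge q_sH(s)$. Inserting both inequalities in (7),

$$\mathbb E[1-F(W)]\ge(1-3/d)P-\int_{t_c}^\infty H(s)\,q_s\,(w-\tilde w)\,ds.$$

Write $H(s)=\int_0^11_{H(s)>x}\,dx$. Each level set is empty or is an interval starting at $t_c$. The last integral is therefore at most $P-U$, which proves the lower bound. The upper bound is Proposition 2.

For an exponential wait, the identity (12) becomes $w/\tilde w=((1-z)/z)^{\mu T_1-1}$, with $z\ge1/2$. If $\mu T_1\ge1$, then $w\le\tilde w$ throughout, so $U=P=2^{-\mu T_1}$. If $\mu T_1\le1$, then $w\ge\tilde w$ throughout, and the supremum is approached as $u\to\infty$. In that case

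$$U=\mathbb E[1-q_W]=\frac1{1+\mu T_1}.\qquad∎$$
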